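# The Price of Instance Optimality in Logistic Best Arm Identification with Hybrid Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng et al. (2026) proved asymptotic guarantees for best arm identification from rewards and duels, and left instance optimality open. We determine how closely it can be approached at finite confidence when both channels are logistic, the features lie in the unit ball of $\mathbb R^d$ with $d\ge3$, and the parameter has norm at most $S$. Our benchmark is the $\delta$-correct strategy that is cheapest on the true parameter. Suppose a reward costs $1$ and a duel costs $b$. For fixed $d$, fixed $\delta\le1/16$ and large $S$, the best worst-case ratio to this benchmark is
$$S^{1-2/d}+\min\{b,\;S^{d/2-1}\},$$
up to factors polylogarithmic in $S$ and in the benchmark cost, measured in units of the cheaper query. With equal costs the ratio is $S^{1-2/d}$, and the hidden factors are polynomial in $d$. The main lower bound hides one informative duel in a chain of saturated ones. The matching algorithm has no inverse-curvature burn-in, but we do not claim that it is computationally efficient.

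## 1 Introduction

Ratings and pairwise preferences can reveal different things about the same utility function. Two very good items may almost always receive positive ratings, while a duel between them remains informative. Zeng et al. (2026) modeled this as a generalized linear bandit with two feedback channels. Their algorithm, HyTS-GLB, tracks an optimal design over arms and pairs, and its cost is $O(T^\star\log(1/\delta))$ as $\delta\to0$. They list fully instance-optimal guarantees as future work.

The limit $\delta\to0$ ignores the cost of finding out which queries are informative. Finite-time analyses usually pay for this with a warm-up proportional to the inverse curvature $\kappa^{-1}$, which can be exponential in $S$. One might hope that duels make this search nearly free, since they can sort the arms even when rewards are saturated. We show that a polynomial price remains, and we find its exponent.

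There are three difficulties. First, a lower bound must survive all pairwise queries, and the usual instances with one informative arm are easy once arms can be compared. Second, a matching upper bound must certify that many pairs are saturated while sampling only a few. Third, the benchmark may use any adaptive strategy and any mixture of the two costs.

**Table 1.** Guarantees for best arm identification (BAI). The price is the optimal worst-case ratio to the best strategy for the instance. It is shown for fixed $d\ge3$ and fixed $\delta$, up to logarithms.

| | Feedback | Guarantee |
|---|---|---|
| Jun et al. (2021) | Logistic | Design term plus a $\kappa^{-1}$ burn-in |
| Zeng et al. (2026) | Hybrid GLM | $O(T^\star\log(1/\delta))$ as $\delta\to0$ |
| This paper | Hybrid logistic, $b\le S^{1-2/d}$ | Price $S^{1-2/d}$ |
| This paper | Hybrid logistic, $S^{1-2/d}\le b\le S^{d/2-1}$ | Price $b$ |
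| This paper | Hybrid logistic, $b\ge S^{d/2-1}$ | Price $S^{d/2-1}$ |

### 1.1 Our Contributions

- We construct arm sets on which, with equal costs and constant confidence, every strategy loses a factor $S^{1-2/d}/\mathrm{poly}(d)$ on some parameter. For fixed $d$, this loss cannot be replaced by an additive burn-in polynomial in $S$.
- We prove a packing inequality for low-rank matrices. Bounded entries give the exponent $d/2-1$, which governs rewards. Bounded row sums give the exponent $1-2/d$, which governs duels.
- We give an algorithm that matches the lower bound up to logarithms for every cost ratio, in each fixed dimension. In its bound the price is added to $\log(1/\delta)$ and does not multiply it.

Complete proofs are in Appendix A.

### 1.2 Related Work

**Logistic and Preference Bandits.** Dong et al. (2019) and Jun et al. (2021) proved lower bounds by hiding an informative arm among saturated ones. For active preference learning, Zhao and Jun (2026) obtain an instance-dependent bound with a $\kappa^{-1}$ warm-up. Ben Yahmed et al. (2026) reduce the dependence of dueling regret on $\kappa$, and Zou et al. (2026) do so under hybrid feedback. These works do not determine the ratio studied here.

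**Instance Optimality.** Track-and-Stop is asymptotically optimal in classical bandits (Garivier and Kaufmann, 2016), but moderate confidence can cost more (Simchowitz et al., 2017). Our algorithm follows the explore-then-verify pattern of Karnin (2016). Zhou et al. (2025) give a competitive algorithm for active logistic regression. Their benchmark is worst-case over parameters, while ours is tuned to the true parameter.

**Comparisons and Convex Approximation.** Kane et al. (2017) showed that noiseless comparisons greatly reduce the cost of learning halfspaces. We adapt their pigeonhole argument to certify rewards by duels. The exponent $d/2-1$ is the classical one for approximating a $(d-1)$-dimensional convex body by a polytope (Dudley, 1974; Bronshtein and Ivanov, 1975). Our packing proof borrows their idea of combining points with normals. To our knowledge, the exponent $1-2/d$ for comparisons is new.

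## 2 Problem Formulation

**Hybrid Logistic Bandits.** Let $d\ge3$ and $S\ge1$, and write $\mathcal B^d(r)$ for the centered Euclidean ball of radius $r$. The arms $x_1,\dots,x_K\in\mathcal B^d(1)$ are known, and their differences span $\mathbb R^d$. The unknown $\theta^\star$ lies in a known compact convex set $\Theta\subseteq\mathcal B^d(S)$.

An action $a$ is either a reward query, with $x_a=x_i$ and cost $c_a=1$, or a duel, with $x_a=x_i-x_j$ and cost $c_a=b>0$. It returns an independent bit of mean $\sigma(x_a^\top\theta^\star)$, where $\sigma(z)=1/(1+e^{-z})$. Flipping the bit simulates $-x_a$, so we call both $\pm x_a$ *query vectors*. Put $c_{\min}=\min\{1,b\}$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Best Arm Identification Objective.** Let $\Theta_0\subseteq\Theta$ consist of the parameters with a unique maximizer of $x_i^\top\theta$. We assume that $\theta^\star\in\Theta_0$ and that the best arm is not constant on $\Theta_0$. A strategy is *$\delta$-correct* if, under every $\theta\in\Theta_0$, it stops almost surely and errs with probability at most $\delta$. Its total cost is $B_\tau$. The instance-optimal cost is
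$$\mathrm{OPT}_\delta(\theta)=\inf_{\delta\text{-correct strategies}}\mathbb E_\theta[B_\tau].$$
It is convenient to use a version with a hard budget.

**Definition 2.1.** An *$(N,\delta)$-test* is an adaptive randomized procedure that always spends at most $N$ and then outputs an arm or abstains. Under every parameter in $\Theta_0$, it outputs a wrong arm with probability at most $\delta$. Let $N_\delta(\theta)$ be the infimum of the $N$ for which some $(N,\delta)$-test abstains with probability at most $1/8$ under $\theta$. Write $N(\theta)=N_{1/16}(\theta)$.

**Lemma 2.2.** *For $\theta\in\Theta_0$ and $\delta\le1/16$,*
$$c_{\min}\le N_\delta(\theta)\le CN(\theta)\log\tfrac1\delta<\infty,\qquad \tfrac18N_\delta(\theta)\le\mathrm{OPT}_\delta(\theta)\le CN_\delta(\theta).$$

**Checks.** A *check* is a triple $(v,q,\gamma)$, where $v$ is a query vector, $q\in\mathbb R$ and $0<\gamma\le1$. Running it produces a verdict. Under $\theta$, the verdict "pass" is *right* if $v^\top\theta>q$, and "fail" is *right* if $v^\top\theta<q+\gamma$.

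**Lemma 2.3.** *With $\lceil100e^{|q|}\gamma^{-2}\log(1/p)\rceil$ queries, one obtains a verdict that is right with probability at least $1-p$ under every $\theta$.*

Our bounds are expressed through
$$P_d(S,b)=S^{1-2/d}+\min\{b,S^{d/2-1}\}.$$

## 3 Lower Bounds for Hybrid Feedback

**Theorem 3.1 (Hard instances).** *Let $m\ge8$ be a power of two, let $1\le\ell\le m^{2/(d-2)}$, and let $\Theta=\mathcal B^d(S)$. In each case below there are at most $2m+d+1$ arms and $m$ parameters $\theta_j\in\Theta_0$ such that the bounds hold for every $\delta\le1/16$ and every $\delta$-correct strategy.*

*(a) If $S\ge48d^2m^{d/(d-2)}$ and $b\le m$, then*
$$\max_jN(\theta_j)\le Cd^2\,be^\ell,\qquad\frac1m\sum_j\mathbb E_{\theta_j}[B_\tau]\ge\frac{m\,be^\ell}{24}.$$

*(b) If $S\ge48d^2m^{2/(d-2)}$, then*
$$\max_jN(\theta_j)\le Cd^2e^\ell,\qquad\frac1m\sum_j\mathbb E_{\theta_j}[B_\tau]\ge\frac{\min\{b,me^\ell\}}{24}.$$

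*Proof sketch.* Lifting a grid in $\mathbb Z^{d-2}$ to a paraboloid gives vectors with $v_u^\top\theta_j=\ell+d\|u-j\|^2$. A test tuned to $j$ verifies the minimizer with $O(d)$ checks, while a general strategy must search for it.

For (a), we use the partial sums of the $v_u$ as arms. Every $\theta_j$ ranks this chain in the same order, and a duel spanning several links is more saturated than each link. Sorting therefore does not help. For (b), the arms are the vectors $-v_u$, and the learner must either search or pay for a duel. ∎

**Corollary 3.2.** *Let $S'=S/(48d^2)\ge512$, $b>0$ and $\Theta=\mathcal B^d(S)$. There is an arm set on which every $\delta$-correct strategy with $\delta\le1/16$ satisfies*
$$\mathbb E_\theta[B_\tau]\ge\frac{P_d(S',b)}{Cd^2}\,N(\theta)$$
*for some $\theta\in\Theta_0$ with $N(\theta)/c_{\min}\le CS$.*

**Remark 3.3.** Let $b=1$ and fix $d$. The KL characteristic time $T_{\mathrm{LB}}$ satisfies $\mathrm{OPT}_\delta\ge T_{\mathrm{LB}}\,\mathrm{kl}(1-\delta,\delta)$ (Zeng et al., 2026, Appendix B). By Lemma 2.2, $T_{\mathrm{LB}}\le CN$, so the same loss holds relative to $T_{\mathrm{LB}}$.

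Moreover, Theorem 3.1(a) allows $m\asymp S^{1-2/d}$ and $\ell\asymp S^{2/d}$. Then $e^\ell$ is superpolynomial in $S$. Hence no strategy guarantees $\mathbb E_\theta[\tau]\le o(S^{1-2/d})N(\theta)+\mathrm{poly}(S)$.

**Relation to Jun et al. (2021).** Their lower bound separates finite-confidence from asymptotic complexity under reward feedback, and part (b) is a fixed-dimensional construction of that type. In part (a) the learner may compare any two arms, and the informative query is hidden among the differences.

## 4 Certificates for Hybrid Feedback

To match the lower bound, we ask how cheaply a proposed parameter $\bar\theta$ can be confirmed on all actions at once.

### 4.1 A Packing Inequality

**Lemma 4.1.** *Let $g\ge1$, and let $G\in\mathbb R^{m\times m}$ have rank at most $d$. Suppose that $G_{nn}=g$ for all $n$, and that $G_{nk}\ge g$ and $G_{nk}+G_{kn}\ge2g+1$ for all $n\ne k$.*

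*(a) If every entry is at most $R$, then $m\le(Cdg)^{d/2}\log^2(dR)\,R^{d/2-1}$.*

*(b) If every row sum is at most $R$, then $m\le Cd^2g\log^2(dR)\,R^{1-2/d}$.*

It follows that a few saturated queries can certify that all the others are saturated.

**Lemma 4.2.** *Let $\Lambda\ge3$, let $F$ be a finite family in $\mathbb R^d$, and let $D\subseteq\mathbb R^d$ be convex. Suppose $\bar\theta\in D$ and $v^\top\bar\theta\ge\Lambda$ for all $v\in F$. Put*
$$D_+=\{\theta\in D:v^\top\theta\ge\Lambda-2\text{ for all }v\in F\}.$$
*There is $Q\subseteq F$ such that every $\theta\in D$ with $v^\top\theta\ge\Lambda-1$ for all $v\in Q$ lies in $D_+$. With $g=\Lambda-2$ and $R\ge1$, the size of $Q$ obeys the bound in Lemma 4.1(a) if $\max_{v\in F}v^\top\theta\le R$ on $D_+$. It obeys the bound in Lemma 4.1(b) if $\sum_{v\in F}v^\top\theta\le R$ on $D_+$.*

### 4.2 Certifying All Actions

A *certificate at $\bar\theta$* is a finite list of checks $(v,q,\gamma)$, each satisfying $v^\top\bar\theta\ge q+2\gamma$. Its *region* consists of the $\theta\in\mathcal B^d(S)$ with $v^\top\theta\ge q$ for every check. Its *weight* is the sum of $c\,e^{|q|}\gamma^{-2}$ over its checks, where $c$ is the cost of the corresponding query.

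Let $h_a(\theta,\theta')=1-\sum_{z\in\{0,1\}}\sqrt{\Pr_\theta(z\mid a)\Pr_{\theta'}(z\mid a)}$ be the squared Hellinger distance of action $a$. For $N\ge c_{\min}$, put
$$L(N)=d\log(dSN/c_{\min}).$$

**Theorem 4.3 (Hybrid certificates).** *Let $\bar\theta\in\mathcal B^d(S)$, $N\ge c_{\min}$ and $L=L(N)$. There is a certificate at $\bar\theta$ of weight at most $W(N)=NL^CP_d(L^CS,b)$ such that every $\theta$ in its region satisfies*
$$h_a(\theta,\bar\theta)\le\frac{c_a}{512N}\qquad\text{for every action $a$ with }c_a\le N.\tag{1}$$

*Proof sketch.* In each modality, $d$ unsaturated queries control all the unsaturated ones. For saturated duels, sort the arms by $\bar\theta$. It suffices to control the large gaps between consecutive arms. These gaps sum to $O(S)$, so the row-sum bound applies. Saturated rewards are controlled either directly, using the entrywise bound, or by $O(L)$ duel checks. ∎

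## 5 A Matching Algorithm

A failed check gives a cutting plane through $\bar\theta$. Certificates can therefore be used to search for the parameter.

**Lemma 5.1 (Localization).** *For each $N\ge c_{\min}$, there is a procedure that always spends at most $L(N)^CW(N)$ and returns a point $\bar\theta$. With probability at least $15/16$, condition (1) holds for $\theta=\theta^\star$.*

**Lemma 5.2 (Transfer).** *If (1) holds, then the output distributions under $\theta$ and $\bar\theta$ of any procedure with budget $N$ are within total variation $1/16$.*

**Algorithm 1 (Localize-and-Verify).** The inputs are $0<\delta\le\delta_0\le1/16$. For stages $k=1,2,\dots$:

1. Set $N_k=2^kc_{\min}$, and obtain $\bar\theta$ from Lemma 5.1 with $N=N_k$.
2. Choose an $(N_k,\delta_0)$-test that abstains with probability at most $3/16$ under $\bar\theta$. If none exists, go to the next stage.
3. Run $r_k=40+\lceil4\log(2k^2/\delta)/\log(1/\delta_0)\rceil$ independent copies of the test. If more than half output the same arm, return it.

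Step 2 uses only the known model and makes no queries. It is well defined even if $\bar\theta\notin\Theta_0$.

**Theorem 5.3 (Cost upper bound).** *Algorithm 1 is $\delta$-correct. With $N=N_{\delta_0}(\theta^\star)$ and $L=L(N)$,*
$$\mathbb E_{\theta^\star}[B_\tau]\le N\left(C\,\frac{\log(1/\delta)}{\log(1/\delta_0)}+L^CP_d(L^CS,b)\right).$$

*Proof sketch.* Every chosen test is valid on all of $\Theta_0$, so correctness does not depend on localization. Once $N_k>N$, a good test for $\theta^\star$ transfers to $\bar\theta$, so Step 2 finds a test. That test transfers back to $\theta^\star$. ∎

Taking $\delta_0=\delta$ bounds the ratio to $\mathrm{OPT}_\delta$ by $L^CP_d(L^CS,b)$. For fixed $d$ and $\delta$, this matches Corollary 3.2 up to logarithms. Taking $\delta_0=1/16$ and $b=1$ gives
$$\mathbb E_{\theta^\star}[\tau]\le N(\theta^\star)\left(C\log\tfrac1\delta+L^CS^{1-2/d}\right).$$
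This bound depends on $K$, $\kappa$ and the gaps only through $N(\theta^\star)$.

**Remark 5.4.** The proofs also apply when the learner and the benchmark are both restricted to one modality. For duels only, the price is $S^{1-2/d}$: use Theorem 3.1(a) and Steps 1–2 of Appendix A.4. For rewards only, it is $S^{d/2-1}$: use Theorem 3.1(b) with $b=\infty$, and Steps 1 and 3.

## 6 Concluding Remarks

At finite confidence, hybrid logistic BAI cannot be instance-optimal up to factors polylogarithmic in $S$. Equally priced duels still help, lowering the exponent from $d/2-1$ to $1-2/d$. The reason is that each reward logit may be as large as $S$, whereas consecutive utility gaps must share a total of $2S$.

Our results have limitations. They concern two logistic channels with a shared parameter and a known bound $S$. The two bounds match at fixed confidence, and we do not determine how the optimal ratio changes as $\delta\to0$. Algorithm 1 searches over tests, and attaining its bound in polynomial time remains open.

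## Appendix A: Proofs

### A.1 Proofs of Lemmas 2.2 and 2.3

**Amplification.** Run $r\ge40$ independent copies of an $(N,\delta)$-test with $\delta\le1/16$, and output an arm only if more than half of the copies output it. The error probability is at most $2^r\delta^{r/2}\le\delta^{r/4}$.

If the test abstains with probability at most $1/4$ under $\theta\in\Theta_0$, each copy outputs the best arm with probability at least $11/16$. By Hoeffding's inequality, the majority does so with probability at least $1-e^{-9r/128}\ge15/16$.

*Proof of Lemma 2.2.* The best arm is not constant on $\Theta_0$, so a test without queries abstains with probability at least $1-2\delta$. Hence $N_\delta\ge c_{\min}$.

A $\delta$-correct strategy exists, for example uniform sampling with anytime confidence intervals. Truncating any such strategy at a budget gives a test. Almost-sure stopping then gives $N_\delta<\infty$, and Markov's inequality gives $N_\delta\le8\,\mathrm{OPT}_\delta$. Amplification gives $N_\delta\le CN\log(1/\delta)$.

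For the last inequality, take a test for $\theta$ as in Definition 2.1, with budget $N'=2N_\delta(\theta)$. In stage $k$, run its amplification with $r=40+k$. Then continue a fixed $\delta/2$-correct strategy for as long as that strategy's cumulative cost stays at most $kN'$. Stop at the first output.

This strategy stops almost surely and errs with probability at most $\delta/2+\sum_k\delta^{10+k/4}\le\delta$. Under $\theta$, it reaches stage $k$ with probability at most $16^{1-k}$, and it spends at most $Ck^2N'$ through that stage. Its expected cost is at most $CN'$. ∎

*Proof of Lemma 2.3.* Pass if the empirical mean is at least $\sigma(q+\gamma/2)$. By monotonicity, the worst cases are $v^\top\theta=q$ and $v^\top\theta=q+\gamma$. On $[q,q+\gamma]$ we have $\sigma'\ge e^{-|q|-1}/4$. The KL divergence from the midpoint logit to either endpoint is therefore at least $\gamma^2e^{-|q|-1}/32$. Apply the Chernoff bound. ∎

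### A.2 Proofs of Theorem 3.1 and Corollary 3.2

**The grid.** Let $n=d-2$ and $J=\prod_{i=1}^n\{1,\dots,s_i\}$, where the $s_i$ are powers of two, as equal as possible, with product $m$. Put $H=\sqrt n\max_is_i$. Then $\|u\|\le H$ on $J$, and $\ell\le m^{2/n}\le H^2\le4dm^{2/n}$. For $u,j\in J$, define
$$w_u=\left(1,\frac uH,\frac{\|u\|^2}{H^2}\right),\qquad\phi_j=\left(\ell+d\|j\|^2,\,-2dHj,\,dH^2\right).$$
We have $\|w_u\|\le\sqrt3$ and $\|\phi_j\|\le3dH^2\le12d^2m^{2/n}$.

Let $A=4m$ in case (a) and $A=4$ in case (b). Set $v_u=w_u/A$ and $\theta_j=A\phi_j$. The hypothesis on $S$ gives $\|\theta_j\|\le S$, and
$$v_u^\top\theta_j=\ell+d\|u-j\|^2.$$
For each $u\in J$,
$$\frac1m\sum_{j\in J}e^{-v_u^\top\theta_j}\le\frac{e^{-\ell}}m\Big(\sum_{t\in\mathbb Z}e^{-dt^2}\Big)^n\le\frac{e^{-\ell}}m(1+3e^{-d})^{d-2}\le\frac{2e^{-\ell}}m.\tag{2}$$

**The arms.** Enumerate $J$ as $u_1,\dots,u_m$. Put $u_{m+1}=u_1$ and $\varepsilon=e^{-\ell}/(m^2S)$.

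- In case (a), let $y_0=e_1/2$ and $y_k=y_{k-1}+v_{u_k}$ for $1\le k\le m+1$. The arms are $y_0,\dots,y_m$ and $z_j=y_{m+1}-\varepsilon v_j$ for $j\in J$.
- In case (b), the arms are $y_0=-2v_{u_1}$ and $z_j=-v_j$ for $j\in J$.

In both cases, add the arms $y_0+\varepsilon e_i$ for $i\le d$, so that the differences span $\mathbb R^d$. All arms lie in the unit ball; in case (a) this follows from $\frac12+\frac{(m+1)\sqrt3}{4m}<0.99$. Each $v_u$ is a duel vector in case (a) and a reward vector in case (b).

For $\lambda\in\mathcal B^d(S)$, write $f(u)=v_u^\top\lambda$. Suppose that
$$\tfrac12<f(j)<f(u)\qquad\text{for all }u\in J\setminus\{j\}.\tag{3}$$
Then $z_j$ is the unique best arm under $\lambda$. Indeed, it beats every other $z_u$. In case (a), it also beats $y_m$, and each link of the chain increases the utility by more than $1/2>\varepsilon S$. In case (b), the remaining arms have utility at most $-2f(j)+\varepsilon S<-f(j)$. In particular, $z_j$ is the unique best arm under $\theta_j$.

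**A cheap test.** Let $U_j$ consist of the points of $J\setminus\{j\}$ obtained by replacing one coordinate $j_i$ with $1$, $j_i-1$, $j_i+1$ or $s_i$. Run the at most $4d$ checks
$$(v_j,\ell-\tfrac12,\tfrac12),\qquad(-v_j,-\ell-1,1),\qquad(v_u,\ell+1,1)\quad(u\in U_j),$$
each with $p=1/(64d)$. Output $z_j$ if all pass, and abstain otherwise. This uses at most $Cd^2e^\ell$ queries. All verdicts are right with probability at least $15/16$, and under $\theta_j$ right verdicts are all passes.

Suppose all checks rightly pass under $\lambda$. Then $\frac12<f(j)<f(u)$ for $u\in U_j$. The function $f$ is a sum of univariate quadratics $f_i(u_i)$.

- If $f_i$ is convex, the comparisons with $j_i\pm1$ show that $j_i$ is its unique minimizer on $\{1,\dots,s_i\}$.
- If $f_i$ is concave, its minimum on $[1,j_i-1]$ or $[j_i+1,s_i]$, when nonempty, occurs at an endpoint. The same conclusion follows.

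Thus (3) holds and $z_j$ is best. This proves the bounds on $N(\theta_j)$.

**Every strategy must search.** Set $B=mbe^\ell/12$ in case (a) and $B=\min\{b,me^\ell\}/12$ in case (b). We define a reference environment that does not depend on $j$. Let $\xi_j(a)$ be the total variation distance between the responses to $a$ under $\theta_j$ and under the reference. We show that
$$\frac1m\sum_j\xi_j(a)\le\frac{c_a}{4B}\qquad\text{whenever }c_a\le B.\tag{4}$$

In case (a), give $y_k$ the index $k$, each $z_j$ the index $m+1$, and each added arm the index $0$. In the reference, rewards equal $1$, the higher index wins each duel, and equal indices give a fair coin. Replacing each arm by the point $y_k$ of its index changes any response probability by at most $\varepsilon S=e^{-\ell}/m^2$.

For $k>k'$, we have $(y_k-y_{k'})^\top\theta_j\ge v_{u_k}^\top\theta_j$. By (2), the average of $\xi_j(a)$ is at most $3e^{-\ell}/m$ for every duel. Also $y_k^\top\theta_j\ge y_0^\top\theta_j\ge\ell+2m$, so $\xi_j(a)\le2e^{-\ell}/m^2$ for every reward. Since $b\le m$, (4) follows.

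In case (b), duels cost more than $B$. Let all reference rewards equal $0$. By (2), the average of $\xi_j(a)$ is at most $2e^{-\ell}/m+\varepsilon S\le3e^{-\ell}/m$, which gives (4).

Now truncate the strategy at budget $B$, and maximally couple its runs under $\theta_j$ and under the reference. They diverge with probability at most $\mathbb E_{\mathrm{ref}}\sum_t\xi_j(a_t)$. By (4), this averages at most $1/4$ over $j$. The reference probability of outputting $z_j$ averages at most $1/m$.

Hence the average probability of answering correctly within budget is at most $3/8$. By $\delta$-correctness, the average of $\Pr_{\theta_j}(B_\tau>B)$ is at least $1/2$. The average expected cost is therefore at least $B/2$. ∎

*Proof of Corollary 3.2.* Let $m_1$ and $m_2$ be the largest powers of two not exceeding $(S')^{1-2/d}$ and $(S')^{d/2-1}$, respectively. Then $8\le m_1\le m_2$. Take $\ell=1$.

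If $b\le m_1$, apply part (a) with $m=m_1$ and use $P_d(S',b)\le3m_1$. Otherwise apply part (b) with $m=m_2$ and use $P_d(S',b)\le4\min\{b,m_2\}$. In both cases $N(\theta_j)/c_{\min}\le Cd^2m_1\le CS$. ∎

### A.3 Proofs of Lemmas 4.1 and 4.2

Every finite family of rank $r$ contains $r$ vectors that express all the others with coefficients in $[-1,1]$. To see this, choose a basis of maximum volume and apply Cramer's rule. Such a basis is a *barycentric spanner* (Awerbuch and Kleinberg, 2008).

*Proof of Lemma 4.1.* Let rows $n_1,\dots,n_r$ form a barycentric spanner of the rows of $G$. Let $\alpha_n$ be the coefficient vector of row $n$, and let $\beta_k=(G_{n_1k},\dots,G_{n_rk})$. Pad both with zeros to dimension $d$. Then $G_{nk}=\alpha_n^\top\beta_k$ and $\|\alpha_n\|_\infty\le1$.

**(a)** We have $\|\alpha_n\|\le\sqrt d$, $\|\beta_n\|\le\sqrt dR$ and $\|\alpha_n\|\|\beta_n\|\ge g\ge1$. The indices therefore split into at most $C\log^2(dR)$ classes, in each of which both norms vary by a factor of at most $2$.

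Fix a class. Multiply the $\alpha_n$ by a constant and divide the $\beta_n$ by the same constant, so that all their norms lie in $[\rho,2\rho]$. Then $1/4\le\rho^2\le dR$. Define
$$I=[1,1+(2g)^{-1/2}],\qquad A_n=\{t\alpha_n-s\beta_n:s,t\in I\}.$$
For $n\ne k$ and $s,t,s',t'\in I$, put $x=t\alpha_n-t'\alpha_k$ and $y=s\beta_n-s'\beta_k$. Then
$$-x^\top y=ts'(G_{nk}-g)+t's(G_{kn}-g)-g(t-t')(s-s')\ge\tfrac12.$$
Thus $\|x-y\|^2\ge-4x^\top y\ge2$. The $\frac12$-neighborhoods of the sets $A_n$ are consequently disjoint, and they lie in $\mathcal B^d(9\rho)$.

If $\rho^2\le2g$, comparing volumes bounds the class size by $(18\rho)^d\le(648g)^{d/2}$.

If $\rho^2>2g$, the cosine of the angle between $\alpha_n$ and $\beta_n$ lies in $[0,1/2]$. So $A_n$ is a parallelogram of area at least $\rho^2/(3g)$. Its neighborhood contains its product with an orthogonal $(d-2)$-ball of radius $1/2$. The unit balls in dimensions $d$ and $d-2$ have volume ratio $2\pi/d$. The class size is therefore at most
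$$2g\,18^d\rho^{d-2}\le2g\,18^d(dR)^{d/2-1}.$$
Since $R\ge1$, both bounds are at most $(Cdg)^{d/2}R^{d/2-1}$. Sum over the classes.

**(b)** We have $\sum_k\|\beta_k\|_1\le dR$, so at least $m/2$ indices satisfy $\|\beta_k\|_1\le2dR/m$. The principal submatrix on these indices has entries at most $\min\{R,2dR/m\}$. Part (a) gives
$$m/2\le(Cdg)^{d/2}\log^2(dR)\,(2dR/m)^{d/2-1}.$$
Multiply by $2m^{d/2-1}$ and raise both sides to the power $2/d$. ∎

*Proof of Lemma 4.2.* Suppose $v_1,\dots,v_{n-1}$ have been chosen, and some $\theta\in D\setminus D_+$ satisfies $v_k^\top\theta\ge g+1$ for all $k<n$. By continuity, the segment from $\theta$ to $\bar\theta$ contains a point $\theta_n$ with $\min_{v\in F}v^\top\theta_n=g$. Choose $v_n$ attaining this minimum.

Then $\theta_n\in D_+$. Also $v_k^\top\theta_n\ge g+1$ for $k<n$, because this holds at both ends of the segment. So $v_n$ is new, and the process ends with a family $Q$ that has the required property. The matrix $G_{nk}=v_k^\top\theta_n$ satisfies the hypotheses of Lemma 4.1, with the stated bound on its entries or row sums. ∎

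### A.4 Proof of Theorem 4.3

Write $h(\eta,\eta')$ for the squared Hellinger distance between bits with logits $\eta$ and $\eta'$. It is unchanged when both signs are flipped, and
$$h(\eta,\eta')\le e^{-|\eta|}(\eta-\eta')^2\ \text{ if }|\eta-\eta'|\le1,\qquad h(\eta,\eta')\le e^{-\min\{\eta,\eta'\}}.\tag{5}$$
For the first bound, $h$ is half the squared distance between two points of the curve $\eta\mapsto(\sqrt{\sigma(\eta)},\sqrt{\sigma(-\eta)})$. The squared speed of this curve is $\sigma'(\eta)/4\le e^{-|\eta|}/4$. The second bound follows from $h\le1-\sqrt{\sigma(\eta)\sigma(\eta')}$.

We treat separately each modality whose cost $c$ is at most $N$, and take the union of the resulting checks. Put $\Lambda=3+\log(512N/c)$. Then $3\le\Lambda\le CL$ and $ce^\Lambda\le CN$, and the goal is $h_a\le e^{3-\Lambda}$.

Call a query vector of this modality *near* if $|v^\top\bar\theta|\le\Lambda$, and *far* if $v^\top\bar\theta>\Lambda$. Up to sign, these cases cover all its actions.

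**Step 1: Near vectors.** Put $\omega_v=e^{-|v^\top\bar\theta|/2}$, and take a barycentric spanner of $\{\omega_vv:v\text{ near}\}$. For each selected $v$, put $\gamma_v=e^{-\Lambda/2}/(8d\omega_v)\le1/(8d)$ and include the two checks
$$(\pm v,\ \pm v^\top\bar\theta-2\gamma_v,\ \gamma_v).$$
These checks have total weight at most $Cd^3N$. In their region, $|v^\top(\theta-\bar\theta)|\le2\gamma_v$ for each selected $v$. By the spanner property, every near $v$ satisfies
$$\omega_v|v^\top(\theta-\bar\theta)|\le\tfrac14e^{-\Lambda/2},\qquad\text{and hence}\qquad|v^\top(\theta-\bar\theta)|\le\tfrac14.\tag{6}$$
By (5), the goal holds for near vectors.

For far vectors, (5) shows that it suffices to ensure $v^\top\theta\ge\Lambda-3$. For a far $v$, the *far check* $(v,\Lambda-1,\frac12)$ is admissible in a certificate and has weight at most $CN$.

**Step 2: Far duels.** Relabel the arms so that $x_i^\top\bar\theta$ is nondecreasing. Let $F$ be the family of consecutive differences $x_{i+1}-x_i$ that are far, counted with multiplicity. These links divide the list into blocks. Let $D$ be the convex set of $\theta\in\mathcal B^d(S)$ satisfying (6) for all near duel vectors.

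For $\theta\in D$ and $i\le j$ in the same block, we claim that
$$(x_j-x_i)^\top\theta\ge\begin{cases}-1/4&\text{always},\\ \Lambda-3/4&\text{if }x_j-x_i\text{ is far}.\end{cases}\tag{7}$$
Use induction on $j-i$. The case $i=j$ is trivial, and the near case follows from (6). In the far case, let $k\le j$ be the first index after $i$ for which $x_k-x_i$ is far. Both $x_{k-1}-x_i$ and $x_k-x_{k-1}$ are near, so $(x_k-x_i)^\top\theta\ge\Lambda-1/2$. By induction, $(x_j-x_k)^\top\theta\ge-1/4$. This proves (7).

Now let $\theta\in D_+$, with $D_+$ as in Lemma 4.2. Suppose a pair $i<j$ crosses a nonempty subfamily $F'$ of $F$. It splits into these links and $|F'|+1$ pieces inside blocks. Each link has logit at least $\Lambda-2\ge1$, so
$$(x_j-x_i)^\top\theta\ge\sum_{v\in F'}v^\top\theta-\frac{|F'|+1}4\ge\max\Big\{\Lambda-3,\ \frac12\sum_{v\in F'}v^\top\theta\Big\}.\tag{8}$$
By (7) and (8), every far duel has logit at least $\Lambda-3$ on $D_+$.

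Taking $(i,j)=(1,K)$ in (8) gives $\sum_{v\in F}v^\top\theta\le4S$ on $D_+$. By the row-sum case of Lemma 4.2, at most $L^CS^{1-2/d}$ far checks, together with Step 1, force $\theta\in D_+$.

**Step 3: Far rewards, using rewards.** Apply the entrywise case of Lemma 4.2 to all far reward vectors, with $D=\mathcal B^d(S)$ and $R=S$. Since $d/2\le3(d/2-1)$, at most $(L^CS)^{d/2-1}$ far checks suffice.

**Step 4: Far rewards, using duels.** This alternative to Step 3 adapts the argument of Kane et al. (2017). Let $F$ be the set of far vectors of the form $+x_i$, assumed nonempty. Those of the form $-x_i$ are treated separately in the same way. Differences of distinct elements of $F$ are duel vectors.

Choose an integer $M\le CL$ with $2^M>(1+8MS)^d$, and put $\gamma=1/(8M)$. Let $v_1$ minimize $v^\top\bar\theta$ over $F$. Given $v_1,\dots,v_n$, write $w_k=v_{k+1}-v_k$ and
$$D_n=\{\theta\in\mathcal B^d(S):v_1^\top\theta\ge\Lambda-1,\ \ w_k^\top\theta\ge-2\gamma\text{ for }k<n\}.$$
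Call $v\in F$ *unresolved* if $v^\top\theta<\Lambda-2$ for some $\theta\in D_n$. Stop if no vector is unresolved. Otherwise let $v_{n+1}$ be an unresolved vector with the smallest $v^\top\bar\theta$.

The unresolved set only shrinks, so $w_k^\top\bar\theta\ge0$. Hence $D_n$ is the region of a certificate, consisting of the far check for $v_1$ and the duel checks $(w_k,-2\gamma,\gamma)$.

We claim that the process stops with $n\le M$. Otherwise $w_1,\dots,w_M$ exist, and their $2^M$ subset sums lie in $\mathcal B^d(2M)$. By volume and the choice of $M$, two of these sums are within distance $1/(2S)$. Subtracting them in the appropriate order gives
$$w_n+\sum_{k<n}\epsilon_kw_k=\zeta,\qquad n\le M,\quad\epsilon_k\in\{-1,0,1\},\quad\|\zeta\|\le\tfrac1{2S}.$$
Therefore $v_{n+1}=v_1+\zeta+\sum_{k<n}(1-\epsilon_k)w_k$. For every $\theta\in D_n$,
$$v_{n+1}^\top\theta\ge\Lambda-1-\tfrac12-4\gamma M=\Lambda-2,$$
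which contradicts the choice of $v_{n+1}$. The certificate thus has weight at most $CN+CbM^3$.

**Total weight.** Use the cheaper of Steps 3 and 4. They are needed only when $N\ge1$, in which case $b\le Nb$. Adding the weights of all steps gives at most $NL^CP_d(L^CS,b)$. ∎

### A.5 Proofs of Lemmas 5.1 and 5.2 and Theorem 5.3

*Proof of Lemma 5.1.* We use the center-of-gravity method. Write $W=W(N)$ and $\gamma_0=\sqrt{c_{\min}/W}\le1$. A certificate of weight at most $W$ has at most $W/c_{\min}$ checks, each with $\gamma\ge\gamma_0$. Set
$$T=1+\lceil3d\log(4S/\gamma_0)\rceil,\qquad p=\frac{c_{\min}}{16TW},\qquad V_1=\mathcal B^d(S).$$

In round $t\le T$, let $\bar\theta_t$ be the centroid of $V_t$. Run the certificate of Theorem 4.3 at $\bar\theta_t$, with error $p$ per check. If all checks pass, return $\bar\theta_t$. Otherwise choose a failed check $(v,q,\gamma)$ and put
$$V_{t+1}=V_t\cap\{\theta:v^\top\theta\le v^\top\bar\theta_t\}.$$
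If no round passes, return $\bar\theta_T$. The cost is at most $CTW\log(1/p)\le L^CW$, because $\log(W/c_{\min})\le L^C$.

With probability at least $15/16$, all verdicts are right. On this event, a failed check gives $v^\top\theta^\star<q+\gamma\le v^\top\bar\theta_t-\gamma_0$. Since $\|v\|\le2$, no point of $\mathcal B^d(S)$ within distance $\gamma_0/2$ of $\theta^\star$ is ever removed. These points include a ball of radius $\gamma_0/4$.

By Grünbaum (1960), a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Since $(1-1/e)^TS^d<(\gamma_0/4)^d$, there cannot be $T$ cuts. Some round therefore passes. Then $\theta^\star$ lies in the region of that certificate, and (1) holds. ∎

*Proof of Lemma 5.2.* Condition on the procedure's random seed, so that it is a finite decision tree. We show by induction that, from a node with remaining budget $x\le N$, the Hellinger affinity of the two laws of the remaining transcript is at least $1-x/(512N)$. This is clear at a leaf. At a node that queries $a$, the affinity is at least
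$$(1-h_a)\left(1-\frac{x-c_a}{512N}\right)\ge1-\frac x{512N}.$$
The affinity $\rho$ at the root is thus at least $1-1/512$. The total variation distance is at most $\sqrt{1-\rho^2}\le1/16$. ∎

*Proof of Theorem 5.3.* Conditionally on the past, amplification bounds the error probability of stage $k$ by $\delta_0^{r_k/4}\le\delta/(2k^2)$. These bounds sum to less than $\delta$.

Let $k_0$ be the first stage with $N_{k_0}>N$. Then $N_{k_0}\le2N$. Consider a stage $k\ge k_0$ in which localization succeeds. By the definition of $N$, some $(N_k,\delta_0)$-test abstains with probability at most $1/8$ under $\theta^\star$. By Lemma 5.2, it abstains with probability at most $3/16$ under $\bar\theta$, so Step 2 finds a test. By Lemma 5.2 again, the chosen test abstains with probability at most $1/4$ under $\theta^\star$.

By amplification, each stage $k\ge k_0$ therefore stops with conditional probability at least $(15/16)^2>7/8$. The algorithm stops almost surely, and it reaches stage $k_0+i$ with probability at most $8^{-i}$.

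With $L_k=L(N_k)$, stage $k$ costs at most
$$N_k\left(C\,\frac{\log(1/\delta)}{\log(1/\delta_0)}+L_k^CP_d(L_k^CS,b)\right).$$
The stages up to $k_0$ contribute at most twice this bound at $k_0$. For later stages, $N_{k_0+i}\le2^{i+1}N$ and $L_{k_0+i}\le(i+2)L$.

Sum these bounds using $\sum_{i\ge0}4^{-i}(i+2)^s\le(Cs)^s$ for $s\ge1$, and bound a sum of minima by the minimum of the sums. Only the term $(L^CS)^{d/2-1}$ needs an exponent $s$ that depends on $d$, namely $s\le Cd$. Since $L\ge d\ge3$, the resulting factor is absorbed by increasing $C$ inside that term. This gives the stated bound. ∎
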